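\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Nearest-Point Coding Achieves the ``Strong Interference'' Bound for the Gaussian Cognitive Interference Channel Whenever It Is Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the Gaussian cognitive interference channel with positive powers and cross gain $|b|\ge1$. Rini, Kurniawan and Goldsmith gave conditions under which its capacity region equals the ``strong interference'' outer bound. We give a short proof of their theorem from first principles. It uses one random code, in which the cognitive encoder picks the nearest point of a Poisson process, and the error analysis only compares volumes of balls. No rate-splitting, covering lemma or Fourier--Motzkin elimination is needed. The threshold in the theorem is taken as its authors define it in their proof, because the formula they display for it is incorrect. A separate argument shows that our proof covers every such channel for which the bound is tight, and that the statement with the displayed formula is false.
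\end{abstract}

\begin{IEEEkeywords}
cognitive interference channel, capacity, dirty paper coding, Poisson process, strong interference.
\end{IEEEkeywords}

\section{Introduction}

In the cognitive interference channel \cite{DMT}, two links share a medium and one transmitter knows both messages. For Gaussian noise, the capacity region was found in ``weak interference'' in \cite{WVA,JV}. In the complementary case there is a simple ``strong interference'' outer bound \cite{MGKS}. Superposition coding attains it in the ``very strong interference'' regime \cite{MYK}, and binning attains it in the ``primary decodes cognitive'' regime \cite{RTD1,RTD2}. Rini, Kurniawan and Goldsmith \cite{RKG} observed that the two schemes may serve different parts of the boundary, and so obtained capacity for further channels.

Their proof rests on a general inner bound with eleven rate constraints \cite{RTD2}. This is reduced to five inequalities with two auxiliary variables, which are then evaluated for Gaussian inputs and examined as a function of a rate-splitting parameter.

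We replace this whole chain, including the coding theorem beneath it, with a direct construction. Each cognitive message indexes a Poisson set of points. The encoder finds the point nearest to $\kappa S$, where $S$ is the primary codeword, and transmits the displacement. Costa's value of $\kappa$ gives binning. For large $\kappa$, different primary codewords meet distant, nearly independent parts of the set, which has the effect of superposition coding. A single calculation treats all $\kappa$ and both receivers. The achievability proof then consists of two union bounds and one algebraic identity.

The ingredients have a history. The variable $X+\kappa S$ is Costa's \cite{Costa}, and nearest-point precoding comes from lattice strategies \cite{ESZ}. Poisson codebooks are analyzed by volume in \cite{AB}, and Poisson processes replace the covering lemma in \cite{LA}. Rate constraints of the form we obtain, and the choice between binning and superposition against a codebook, appear in \cite[Lem.~1, Th.~1]{MGKS}. Other links between the two techniques are found in \cite{GP,Rini}. Our proof of the outer bound is the standard one, and the final concavity step is that of \cite{RKG}.

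The statement in \cite{RKG} needs one correction, described after Th.~\ref{th:main}. To show that the correction cannot be avoided, we also prove that our sufficient condition is necessary. We have not seen this result elsewhere, and the proof of the main theorem does not use it.

\medskip
{\bf Paper Organization:}
Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:known} recalls and proves the outer bound, Sec.~\ref{sec:inner} analyzes the code, and Sec.~\ref{sec:cap} completes the proof of the main theorem. Necessity is treated in Sec.~\ref{sec:nec}, followed by two examples in Sec.~\ref{sec:num} and a summary in Sec.~\ref{sec:concl}.

\medskip
{\bf Notation}

$\bullet$ Logarithms are natural and $\Ccal(x)=\log(1+x)$.

$\bullet$ $B(x)=\{z\in\Cbb^n:\|z\|^2\le nx\}$. Volume is normalized so that $B(x)$ has volume $x^n$.

\section{Channel Model}
\label{sec:model}

Over a block of length $n$, the Gaussian cognitive interference channel (G-CIFC) is
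\begin{align*}
Y_1&=X_1+aX_2+N_1,\\
Y_2&=bX_1+X_2+N_2,
\end{align*}
where each $N_i$ has independent $\mathcal N_{\Cbb}(0,1)$ entries. Throughout, $a\in\Cbb$ and $b\ge1$; our $b$ is the $|b|$ of \cite{RKG}.

The messages $W_i\in\{1,\dots,M_i\}$ are independent and uniform. The primary input $X_2$ is a function of $W_2$, and the cognitive input $X_1$ is a function of $(W_1,W_2)$. They satisfy $\E\|X_i\|^2\le nP_i$, with $P_1,P_2>0$. Receiver $i$ must recover $W_i$. A nonnegative pair $(R_1,R_2)$ is achievable if some sequence of codes with $n\to\infty$ has $\log M_i\ge nR_i-o(n)$ and vanishing error probability at both receivers. The achievable pairs form a closed set, the capacity region.

We describe the level of cooperation by $t\in[0,1]$; the parameter of \cite{RKG} is $\alpha=1-t^2$. Suppressing the dependence on $t$, put
\begin{align*}
p&=(1-t^2)P_1, & \lambda&=p/(1+p),\\
g_1&=1, & s_1&=t\sqrt{P_1}+a\sqrt{P_2},\\
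g_2&=b, & s_2&=bt\sqrt{P_1}+\sqrt{P_2}.
\end{align*}
The substitution
\begin{equation}
X_2=\sqrt{P_2}\,S,\qquad X_1=X+t\sqrt{P_1}\,S
\label{eq:sub}
\end{equation}
turns the channel into
\[
Y_i=g_iX+s_iS+N_i,\qquad i=1,2.
\]
If $X$ and $S$ are orthogonal with powers $p$ and $1$, the output powers are $V_i=1+g_i^2p+|s_i|^2$, that is,
\begin{align*}
V_1&=1+P_1+|a|^2P_2+2t\re(a)\sqrt{P_1P_2},\\
V_2&=1+b^2P_1+P_2+2tb\sqrt{P_1P_2}.
\end{align*}

\section{Known Results for the G-CIFC}
\label{sec:known}

\begin{thm}{\bf ``Strong interference'' outer bound \cite{MGKS}.}
\label{th:outer}
For $b\ge1$, the capacity region lies in the set $\Rcal$ of nonnegative pairs that satisfy, for some $t\in[0,1]$,
\[
R_1\le\Ccal(p),\qquad R_1+R_2\le\log V_2 .
\]
\end{thm}

\begin{IEEEproof}
Given a code, let $m=\E[X_1|W_2]$ and define $t$ by $\E\|m\|^2=nt^2P_1$. Then $\E\|X_1-m\|^2\le np$. Fano's inequality and the Gaussian bound on entropy give
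\begin{equation}
nR_1-o(n)\le I(W_1;Y_1|W_2)\le n\,\Ccal\big(P_1-\tfrac1n\E\|m\|^2\big).
\label{eq:o1}
\end{equation}
Given $W_2$, the output $Y_1$ is a degraded version of $Y_2$, since $b\ge1$. Hence
\begin{align}
n(R_1+R_2)-o(n)&\le I(W_1;Y_2|W_2)+I(W_2;Y_2)\nonumber\\
&\le n\,\Ccal\big(\tfrac1n\E\|bX_1+X_2\|^2\big).
\label{eq:o2}
\end{align}
This is at most $n\log V_2$, because $|\E\langle X_1,X_2\rangle|=|\E\langle m,X_2\rangle|\le nt\sqrt{P_1P_2}$. Now pass to a subsequence of codes along which $t$ converges.
\end{IEEEproof}

The conditions for tightness involve the two functions
\begin{align*}
\sigma(t)&=V_1-V_2,\\
\beta(t)&=(1+p)P_2|1-ab|^2-(b^2-1)V_1 .
\end{align*}
The first is affine in $t$ and the second is concave. The inequalities $\sigma\ge0$ and $\beta\ge0$ are the superposition and binning conditions \cite[(14), (16)]{RKG}, with moduli and real parts written out for complex $a$. In the terminology of \cite{RKG}, ``very strong interference'' means $\sigma\ge0$ on all of $[0,1]$, and ``primary decodes cognitive'' means $\beta\ge0$ on all of $[0,1]$. We use neither of these capacity results.

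\section{Inner Bound}
\label{sec:inner}

\begin{thm}{\bf Nearest-point coding.}
\label{th:inner}
Fix $t\in[0,1)$ and $\kappa\in\Cbb$, let
\[
J_i=1+|\kappa|^2/p+|s_i-g_i\kappa|^2,
\]
and consider the conditions
\begin{equation}
R_2<\log J_i,\qquad R_1+R_2<\log V_i .
\label{eq:dec}
\end{equation}
A nonnegative pair with $R_1<\Ccal(p)$ is achievable if either \eqref{eq:dec} holds for $i=1,2$, or $\kappa=\lambda s_1$ and \eqref{eq:dec} holds for $i=2$.
\end{thm}

\begin{IEEEproof}
\emph{The code.}
Let $M_i=\lceil e^{nR_i}\rceil$. For each $w_2$, draw a word $S(w_2)$ uniformly from $B(1)$. For each $w_1$, draw a Poisson process $\Pi(w_1)$ on $\Cbb^n$ with $p^{-n}$ points per unit volume. All draws are independent. Put $S=S(W_2)$, let $U$ be the point of $\Pi(W_1)$ nearest to $\kappa S$, and transmit \eqref{eq:sub} with
\[
X=U-\kappa S .
\]
This construction has two properties.

\smallskip
(A) \emph{For fixed $c_1,c_2,c_3$, in probability,}
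\[
\tfrac1n\|c_1X+c_2S+c_3N_i\|^2\to|c_1|^2p+|c_2|^2+|c_3|^2 .
\]
Indeed, $\Pr[\|X\|^2>nx]=\exp(-(x/p)^n)$, so $\|X\|^2/n\to p$. Also $\|S\|^2/n$ and $\|N_i\|^2/n$ tend to $1$. The law of the process is invariant under translations and rotations, so $X,S,N_i$ are independent and isotropic. The normalized inner product of two such vectors has mean square $1/n$, and the cross terms vanish.

\smallskip
(B) \emph{Given the messages, $S$, $U$ and the noises, any translate of $B(x)$ contains on average at most $M_1(x/p)^n$ points of $\bigcup_{w_1}\Pi(w_1)$ other than $U$.}

Indeed, given its nearest point to $\kappa S$, the rest of $\Pi(W_1)$ is empty inside the ball about $\kappa S$ through that point and is Poisson with unchanged intensity outside. The other processes are unaffected by the conditioning.

\smallskip
\emph{Under \eqref{eq:dec}, receiver $i$ can decode $W_2$.}
Drop the index $i$. By (A), the errors of linear estimates can be computed as if $X,S,N$ were independent Gaussian scalars of variances $p,1,1$. In that scalar model,
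\[
\Var(S|U,Y)=1/J,\qquad \Var(U|Y)=pJ/V .
\]
The first formula holds because $U=\kappa S+X$ and $Y-gU=(s-g\kappa)S+N$ observe $S$ in independent noises. The second follows from $\Var(Y)\Var(U|Y)\Var(S|U,Y)=p$, as the map $(S,X,N)\mapsto(S,U,Y)$ has determinant one. Let $\hat U(y)$ and $\hat S(u,y)$ be the corresponding linear estimates, and fix a small $\epsilon>0$.

The receiver lists all points $u\in\bigcup_{w_1}\Pi(w_1)$ that lie in $\hat U(Y)+B(e^\epsilon pJ/V)$. It then looks for a unique $w_2$ such that
\[
S(w_2)\in\hat S(u,Y)+B(e^\epsilon/J)\quad\text{for some listed }u .
\]
By (A), the true message passes with probability tending to one. By (B), the mean size of the list is at most $1+M_1(e^\epsilon J/V)^n$. A false word $S(w_2)$ is uniform on $B(1)$ and independent of $Y$ and the list. So the probability that some false message passes is at most
\[
M_2\,(e^\epsilon/J)^n\,\big[1+M_1(e^\epsilon J/V)^n\big].
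\]
For small $\epsilon$, this tends to zero by \eqref{eq:dec}.

\smallskip
\emph{Receiver 1 can decode $W_1$.}
Either $\kappa=\lambda s_1$, or this receiver has recovered $S$ by the previous step. In both cases it can form
\[
\lambda Y_1+(\kappa-\lambda s_1)S=U-\big[(1-\lambda)X-\lambda N_1\big].
\]
By (A), the bracket has limiting power $(1-\lambda)^2p+\lambda^2=\lambda$. The translate of $B(e^\epsilon\lambda)$ centered at this vector therefore contains $U$ with probability tending to one. By (B), it contains another point with probability at most $M_1(e^\epsilon/(1+p))^n$. This tends to zero for small $\epsilon$, since $R_1<\Ccal(p)$. The receiver thus finds $U$, and with it $W_1$.

\smallskip
\emph{Power.}
The input $X_2$ always meets its constraint, and $\|X_1\|^2/n\to P_1$ by (A). Replace $X_1$ by zero whenever $\|X_1\|^2>n(1+\epsilon)P_1$, which adds $o(1)$ to the error probability, and append $\lceil\epsilon n\rceil$ idle symbols to the block. Every realization of the code now meets both constraints. Choose one whose error probability is at most the average, and let $\epsilon\to0$.
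\end{IEEEproof}

\section{Capacity Results}
\label{sec:cap}

The corner of the outer bound at $t$ is the pair
\[
c(t)=\big(\Ccal(p),\ \log V_2-\Ccal(p)\big).
\]
Both coordinates are positive for $t<1$.

\begin{lem}{\bf Achievability of a corner.}
\label{lem:corner}
Let $b\ge1$ and $t\in[0,1)$. If $\sigma(t)\ge0$ or $\beta(t)\ge0$, then $c(t)$ is achievable.
\end{lem}

\begin{IEEEproof}
It suffices to apply Th.~\ref{th:inner} to pairs strictly below $c(t)$ in both coordinates. If $\sigma(t)\ge0$, take $\kappa=\sqrt{pV_2}$. Then $J_1,J_2,V_1\ge V_2$, so \eqref{eq:dec} holds for $i=1,2$.

If $\beta(t)\ge0$, take $\kappa=\lambda s_1$. Expanding the square, and using $(1+p)\lambda=p$ and $s_2-bs_1=(1-ab)\sqrt{P_2}$, we get
\begin{align}
&(1+p)J_2-V_2\nonumber\\
&\quad=p|s_2-bs_1|^2-(b^2-1)(p+\lambda|s_1|^2)=\lambda\beta(t).
\label{eq:id}
\end{align}
Hence $J_2\ge V_2/(1+p)$, and \eqref{eq:dec} holds for $i=2$.
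\end{IEEEproof}

\begin{thm}{\bf The capacity result of \cite[Th.~V.3]{RKG}.}
\label{th:main}
Let $b\ge1$. The capacity region is $\Rcal$ if
\begin{equation}
\max\{\sigma(t),\beta(t)\}\ge0\quad\text{for all }t\in[0,1].
\label{eq:cover}
\end{equation}
In particular, let $\tilde t$ be the zero of $\sigma$, clipped to $[0,1]$:
\[
\tilde t=\max\Big\{0,\min\Big\{1,\frac{(|a|^2-1)P_2+(1-b^2)P_1}{2(b-\re a)\sqrt{P_1P_2}}\Big\}\Big\},
\]
with $\tilde t\in[0,1]$ arbitrary if $\re a=b$. Then the capacity region is $\Rcal$ if
\begin{equation}
\beta(1)\ge0,\quad\sigma(0)\ge0,\quad\beta(\tilde t)\ge0,
\label{eq:c1}
\end{equation}
or if
\begin{equation}
\beta(0)\ge0,\quad\sigma(1)\ge0,\quad\beta(\tilde t)\ge0.
\label{eq:c2}
\end{equation}
\end{thm}

\begin{IEEEproof}
Every point of $\Rcal$ is dominated by a corner: raise $t$ until $\Ccal(p)=R_1$, which only increases $V_2$. Under \eqref{eq:cover}, the corners with $t<1$ are achievable by Lem.~\ref{lem:corner}, and $c(1)$ is their limit. Together with Th.~\ref{th:outer}, this proves the first claim.

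Since $\sigma$ is affine, the set of $t\in[0,1]$ with $\sigma(t)<0$, if not empty, is $(\tilde t,1]$ under \eqref{eq:c1} and $[0,\tilde t)$ under \eqref{eq:c2}. The concave function $\beta$ is nonnegative at both ends of this interval, hence throughout it. So \eqref{eq:cover} holds.
\end{IEEEproof}

\smallskip
This completes the proof of the main theorem. Conditions \eqref{eq:c1} and \eqref{eq:c2} are \cite[(19), (20)]{RKG} with $\tilde\alpha=1-\tilde t^{\,2}$. This is the threshold prescribed by the proof in \cite{RKG}, namely the point where the superposition condition becomes an equality. The displayed formula \cite[(18)]{RKG} does not give that point: its fraction has the opposite sign, and it is assigned to $\alpha$ rather than to $\sqrt{1-\alpha}$. Sec.~\ref{sec:num} shows that the statement is false if that formula is taken literally.

\section{Necessity of the Capacity Condition}
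\label{sec:nec}

The next result shows that Th.~\ref{th:main} contains every true instance of the statement in \cite{RKG}, however the threshold is read. As in \cite{BPS}, we exploit the constraints on a code of maximal rate. We do so through auxiliary receivers, a technique developed in \cite{GN}.

\begin{thm}{\bf Exact condition for tightness.}
\label{th:nec}
Let $b\ge1$ and $t\in[0,1)$. If $c(t)$ is achievable, then $\sigma(t)\ge0$ or $\beta(t)\ge0$. Consequently, the capacity region is $\Rcal$ if and only if \eqref{eq:cover} holds.
\end{thm}

\begin{IEEEproof}
Take any sequence of codes achieving $c(t)$, and define $X$ and $S$ by \eqref{eq:sub}. Then $\E\|S\|^2\le n$. From \eqref{eq:o1} and \eqref{eq:o2},
\begin{align*}
\E\|m\|^2&\le nt^2P_1+o(n),\\
\re\E\langle m,S\rangle=\re\E\langle X_1,S\rangle&\ge nt\sqrt{P_1}-o(n).
\end{align*}
Expanding squares gives $\E\|X\|^2\le np+o(n)$ and $\E\|m-t\sqrt{P_1}S\|^2=o(n)$. The latter implies $\E\langle X,S\rangle=o(n)$.

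Set $\kappa=\lambda s_1$, $U=X+\kappa S$ and $d_i=s_i-g_i\kappa$. Then $\kappa=pd_1$ and
\[
Y_i=g_iU+d_iS+N_i,\qquad J_i=1+p|d_1|^2+|d_i|^2 .
\]
Fix $r>\max\{|d_1|,|d_2|\}$ and put
\[
\theta=d_1^*/r,\qquad\tau=\sqrt{1-|\theta|^2},\qquad q=1+p|\theta|^2 .
\]
With fresh independent standard noises $N',N''$, define
\begin{align*}
Z&=\theta U+rS+N'=\theta X+rqS+N',\\
T&=\tau U+N''.
\end{align*}
Up to terms $o(n)$, we have
\begin{align*}
I(W_1;Z,T)&\ge n\log(1+p),\\
I(W_1;Z)\le I(W_1;Z|W_2)&\le n\log q,\\
I(W_1,W_2;T|Z)&\le n\log\big((1+p)/q\big).
\end{align*}
The first line is Fano's inequality, since $\theta^*Z+\tau T$ has the same law as $Y_1$ given the messages. The second holds because $\theta X+N'$ has power at most $q+o(1)$. The third holds because
\[
T-\frac{\tau p\theta^*}{q}Z=\frac{\tau}{q}\big(X-p\theta^*N'\big)+N''
\]
has power at most $\tau^2p/q+1+o(1)=(1+p)/q+o(1)$. The two upper bounds add up to the lower bound, so the chain rule forces
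\begin{align}
I(W_1;Z)&=n\log q+o(n),\label{eq:t1}\\
I(W_2;T|W_1,Z)&=o(n).\label{eq:t2}
\end{align}

Let $T_1,\dots,T_k$ be copies of $T$ with independent noises. The combination
\[
\frac{d_2}{r}Z+\frac{b-d_2\theta/r}{k\tau}\sum_{j=1}^kT_j
\]
equals $bU+d_2S$ plus white Gaussian noise, whose variance tends to $|d_2|^2/r^2<1$ as $k\to\infty$. So for some $k$ independent of $n$, the output $Y_2$ is a degraded version of $(Z,T_1,\dots,T_k)$. The $T_j$ are independent given $(W_1,W_2,Z)$, and therefore
\begin{align*}
nR_2-o(n)&\le I(W_2;Y_2|W_1)\\
&\le I(W_2;Z|W_1)+k\,I(W_2;T|W_1,Z)\\
&\le n\log(q+r^2q^2)-n\log q+o(n).
\end{align*}
The last step uses \eqref{eq:t1}, \eqref{eq:t2} and the bound $q+r^2q^2+o(1)$ on the power of $Z$. Thus $V_2/(1+p)\le1+r^2q=1+p|d_1|^2+r^2$. Letting $r\downarrow\max\{|d_1|,|d_2|\}$ gives
\[
V_2\le(1+p)\max\{J_1,J_2\}.
\]
By $(1+p)J_1=V_1$ and the identity \eqref{eq:id}, this says that $\sigma(t)\ge0$ or $\beta(t)\ge0$.

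If the capacity region is $\Rcal$, this conclusion holds for every $t<1$, and for $t=1$ by continuity. The reverse implication is Th.~\ref{th:main}.
\end{IEEEproof}

\section{Numerical Results}
\label{sec:num}

Both examples have $a=-2$ and $b=2$, and all values are exact.

For $P_1=1/20$ and $P_2=1/5$,
\[
\sigma(t)=\frac{9-16t}{20},\qquad\beta(t)=\frac{-5t^2+24t-6}{20}.
\]
Since $\sigma(1)<0$ and $\beta(0)<0$, this channel is in neither the ``very strong interference'' nor the ``primary decodes cognitive'' regime. However, $\tilde t=9/16$, $\beta(\tilde t)=303/1024$ and $\beta(1)=13/20$. So \eqref{eq:c1} holds and the capacity region is $\Rcal$.

For $P_1=P_2=1/6$,
\[
\sigma(t)=-\frac{4t}{3},\qquad\beta(t)=\frac{-25t^2+72t-23}{36}.
\]
The formula \cite[(18)]{RKG} returns $\tilde\alpha=0$, whereas the true threshold is $\tilde\alpha=1$. With the former value, \cite[(19)]{RKG} asks only for $\sigma(0)\ge0$ and $\beta(1)\ge0$, and both hold. Yet $\sigma(1/5)=\beta(1/5)=-4/15$. By Th.~\ref{th:nec}, the point
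\[
c(1/5)=\Big(\log\frac{29}{25},\ \log\frac{295}{174}\Big)\in\Rcal
\]
is not achievable. The threshold must therefore be corrected.

\section{Conclusion}
\label{sec:concl}

The capacity theorem of \cite{RKG}, with its threshold corrected, follows from one nearest-point code with a free scalar $\kappa$. For $b\ge1$ and positive powers, this code attains the ``strong interference'' outer bound whenever any code does, which happens exactly under \eqref{eq:cover}. When \eqref{eq:cover} fails, the capacity region is strictly smaller than the bound, and we do not determine it.

\end{document}
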